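\documentclass[10pt, letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Err}{\mathrm{Err}}

\title{\LARGE \bf The Optimal Convergence Exponent of Distributed Subgradient Methods over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents connected by a strongly connected directed graph minimize a sum of privately known convex functions of a scalar variable, each evaluating one subgradient per iteration. Makhdoumi and Ozdaglar solved this problem with error $O(\log T/\sqrt{T})$ after $T$ iterations. We show that the best possible error decays as $e^{-\gamma T}$, where on every graph
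\[
\gamma=\frac{2\ln\Delta+O(\ln\ln (16\Delta))}{\Delta}.
\]
Here $\Delta$ is the largest mean distance along a cyclic sequence of agents, a number between half the diameter and the diameter. Our algorithm is deterministic and does not need bounded subgradients. The matching lower bound covers randomized algorithms with unlimited messages. An exponent of the same order is attained by anonymous agents that broadcast three scalars per iteration. In a fixed dimension $p$, with access to function values, the leading constant becomes $2/p$, provided the number of agents satisfies $\ln n=\Delta^{o(1)}$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Agreeing on a price, a threshold or a robust location estimate amounts to minimizing a sum of convex functions of very few variables. The functions are often non-smooth, and the network that holds them may be large and have one-way links. In such problems the main cost is the time that information takes to cross the network.

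Makhdoumi and Ozdaglar \cite{MO} studied the scalar problem over a directed graph. They combined subgradient steps with weight balancing, and proved that the objective error and the disagreement are $O(\log T/\sqrt T)$ when the subgradients are bounded. The classical lower bound of order $1/\sqrt T$ requires the dimension to grow with $T$ \cite{NY}, so it does not apply to their problem. We ask how fast this problem can be solved, and which property of the graph sets the speed.

\subsection{Related Works and Contribution}
Let $D$ be the diameter of the graph. We say that a method has \emph{exponent} $\gamma$ if its error is $O(e^{-\gamma T})$. Earlier work falls into two groups.
\\ \textbf{Consensus-Based Methods: }The distributed subgradient method \cite{NO09} was extended to directed graphs through push-sum in \cite{NO15} and through weight balancing in \cite{MO}. Lin and Liu \cite{LL} improved the rate of the push-sum method to $O(1/\sqrt T)$. For undirected graphs, \cite{Ol} sharpens the dependence on the network size in the scalar problem, and \cite{Wu} obtains $O(1/\sqrt T)$ for the last iterate. Scaman et al.\ \cite{Sc} give matching upper and lower bounds in high dimension. All these rates are sublinear.
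\\ \textbf{Search Methods: }In low dimension, bisection and cutting planes converge geometrically, and they have been used in distributed settings \cite{TL,Xi}. If every cut waits for a sum over the network, the exponent has order $1/D$. One can do better by testing several points at once \cite{KM}. In particular, the delayed binary search of Ambainis, Bloch and Schweizer \cite{ABS}, applied to the sign of the summed subgradient with delay $D$, yields the exponent $(1+o(1))\ln D/D$. This is the strongest bound we can extract from earlier work. Its optimality for sign queries says nothing about agents who see their own subgradients immediately and may query different points.

We use this freedom and determine how much it can give. Let $\Delta\in[(D+1)/2,D]$ be the \emph{cyclic diameter} of Definition \ref{def:cyc}. Our results are as follows.
\begin{enumerate}
\item A deterministic subgradient algorithm has exponent $(2-o(1))\ln\Delta/\Delta$ as $\Delta\to\infty$, whatever the number of agents (Theorems \ref{th:upper} and \ref{th:main}). This is asymptotically two to four times the exponent of delayed search.
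\item On no graph can any algorithm improve the leading term (Theorem \ref{th:lower}).
\item Anonymous agents with the knowledge assumed in \cite{MO} attain the exponent $\ln(2D)/(8D)$ with three scalars per message (Theorem \ref{th:anon}). This is optimal up to an absolute factor.
\item In dimension $p$ the optimal exponent is $(2/p+o(1))\ln\Delta/\Delta$ when $\ln n=\Delta^{o(1)}$ (Theorems \ref{th:dim} and \ref{th:main}).
\end{enumerate}
The sharp constant is asymptotic in $\Delta$ and uses long messages. All our algorithms use more memory than that of \cite{MO}, and we claim no improvement when the dimension is large.

Several ingredients are borrowed. Approximating a convex function to accuracy $k^{-2/p}$ with $k$ pieces goes back to Dudley \cite{Du}; see \cite{Ro} for adaptive schemes on the line. Agents exchange approximations of univariate objectives in \cite{He}. Maximum cycle means are the standard measure of the speed of self-timed systems \cite{BCOQ}. Quotient graphs and the rounding of averages to exact frequencies are known tools for anonymous networks \cite{BV,CL}. Our lower bound combines nested hard instances, as in \cite{NY}, with pointer chasing \cite{NW}.

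\subsection{Outline}
Section \ref{sec:setup} gives the model and the algorithm. Section \ref{sec:time} relates the duration of its epochs to the cyclic diameter. Section \ref{sec:conv} proves the upper bounds. Section \ref{sec:lower} proves the lower bound and derives the optimal exponent. Examples appear in Section \ref{sec:ex}, and open questions in Section \ref{sec:concl}.

\subsection{Basic Notations}
The norm $\|\cdot\|$ is Euclidean, $\B$ is the closed unit ball of $\R^p$, and $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis. The length of an interval $I$ is $|I|$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants that depend only on $p$. Both may change from line to line.

\section{Problem Setup and Algorithm}\label{sec:setup}
\subsection{Formulation}
Let $G=(V,E)$ be a directed graph on $n\ge2$ agents. Agent $i$ holds a convex function $f_i:\R^p\to\R$, and the common task is
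\begin{align}\label{eq:prob}
\min_{x\in\R^p}F(x),\qquad F(x)=\sum_{i\in V}f_i(x).
\end{align}
As in \cite{MO}, we take $p=1$ unless stated otherwise. Two assumptions are in force throughout.

\begin{assumption}\label{as:conn}
\textup{The graph $G$ is strongly connected.}
\end{assumption}
\begin{assumption}\label{as:min}
\textup{The function $F$ attains its minimum $F^*$ at a point of norm less than a known number $R$.}
\end{assumption}

Remark \ref{rem:R} removes the need to know $R$ when $p=1$. Let $\delta(i,j)$ be the length of a shortest directed path from $i$ to $j$, so that $D=\max_{i,j}\delta(i,j)$.

In each iteration $t=0,1,\dots$, agent $i$ may \emph{query} one point $x$. It obtains $f_i(x)$ and a subgradient $g_i(x)\in\partial f_i(x)$, and then sends a message to its out-neighbors. We treat $g_i$ as a fixed function, since an agent can reuse its first answer at a point. We put $g=\sum_ig_i$. Our scalar algorithms never use function values.

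A query of agent $i$ at time $t$ can thus depend on the answer received by agent $j$ at time $s$ only if
\begin{align}\label{eq:causal}
s<t\quad\text{and}\quad s+\delta(j,i)\le t.
\end{align}
An \emph{algorithm} is any rule that respects \eqref{eq:causal}. It may use shared randomness and knowledge of $G$. Arithmetic is exact, and local computation other than queries is free. After $T$ iterations, agent $i$ outputs an estimate $\hat x_i(T)$.

To compare algorithms, we use the problems that satisfy Assumption \ref{as:min} and in which every $f_i$ has subgradients of norm at most $L$. We define
\[
\Err_p(T)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \max_{i\in V}\ \mathbb E\,[F(\hat x_i(T))-F^*].
\]
Its decay is governed by the following quantity.

\begin{definition}[Cyclic diameter]\label{def:cyc}
\textup{The cyclic diameter of $G$ is
\[
\Delta=\max\ \frac1m\sum_{l=0}^{m-1}\delta(i_l,i_{l+1}),
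\]
where the maximum is over all $m\ge1$ and all sequences of agents $i_0,\dots,i_m$ with $i_m=i_0$.}
\end{definition}

A cyclic sequence splits into cyclic sequences of distinct agents, so the maximum is attained by one of the latter. Clearly $\Delta\le D$. Two agents at distance $D$ show that $\Delta\ge(D+1)/2$, and that $\Delta=D$ for undirected graphs.

\subsection{Algorithm}\label{sec:alg}
On the line, each $g_i$ is nondecreasing. We call $I=[a,b]$ a \emph{bracket} if $g(a)\le0\le g(b)$. The \emph{area} of an interval $I=[a,b]$ is
\[
A(I)=(b-a)\,(g(b)-g(a)).
\]
The area of a bracket bounds the objective error on it. A grid of $k$ common query points divides the first factor by $k$. Our algorithm gains a second factor of order $k$ from searches that each agent performs on its own function, without waiting for messages.

Here the agents have distinct identifiers and know $n$ and $\Delta$. Fix an integer $k\ge2$. The algorithm runs in epochs. At the start of an epoch, the agents share a list of at most three intervals. One of them is a bracket, but the agents need not know which. The first list consists of $[-R,R]$.

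\textbf{Local step.} For each listed interval $[a,b]$, let $h=(b-a)/k^2$. The \emph{fine points} are $a+jh$ for $0\le j\le k^2$. The \emph{coarse points} are those for which $k$ divides $j$. Agent $i$ queries all coarse points and forms the levels
\[
g_i(a)+\tfrac jk\,(g_i(b)-g_i(a)),\qquad 0\le j<k.
\]
For each level with $j\ge1$, it finds the first fine point at which $g_i$ reaches that level. The coarse values leave at most $k$ candidates, so bisection needs at most $\lceil\log_2k\rceil$ queries. Agent $i$ then knows, for every fine point $x$, the largest level that does not exceed $g_i(x)$. We denote this level by $\underline g_i(x)$. For the whole list, the step takes at most
\begin{align}\label{eq:q}
q=3k\,(1+\lceil\log_2k\rceil)
\end{align}
iterations.

\textbf{Exchange step.} Each agent floods a report of its findings, and waits for the reports of all other agents. Reports are forwarded without delay at all times.

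\textbf{Selection step.} Let $I=[a,b]$ be the first listed interval that is a bracket, and use its grids from now on. Put $W=g(b)-g(a)$ and $\underline g=\sum_i\underline g_i$. Let $[a',b']$ be the first bracket between consecutive coarse points. Define two fine points:
\begin{itemize}
\item $u$ is the largest fine point in $[a',b')$ such that $u=a'$ or $\underline g(u)\le-W/k$;
\item $v$ is the smallest fine point in $(u,b']$ such that $v=b'$ or $\underline g(v)\ge0$.
\end{itemize}
The points $u+h$ and $v-h$ divide $[u,v]$ into at most three intervals of positive length. These form the next list. The estimate of the epoch is $u+h$.

All agents make this selection from the same data, so they obtain the same list and estimate. We write $y(r)$ for the estimate after $r$ epochs, with $y(0)=0$.

\section{Duration of Epochs}\label{sec:time}
An agent starts its next epoch as soon as it has all reports, so different agents start at different times. This is why the waiting time per epoch is $\Delta$ rather than $D$.

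\begin{lemma}\label{lem:time}
Suppose that each local step takes at most $q$ iterations. Then by time $T\ge\Delta$ every agent has completed at least
\begin{align}\label{eq:rT}
r(T)=\Big\lfloor\frac{T-\Delta}{q+\Delta}\Big\rfloor
\end{align}
epochs.
\end{lemma}
\begin{proof}
Let $s_i(r)$ be the time at which agent $i$ completes epoch $r$, with $s_i(0)=0$. Then
\[
s_i(r+1)\le\max_{j\in V}\{s_j(r)+q+\delta(j,i)\}.
\]
Hence $s_i(r)\le rq+\sum_{l<r}\delta(i_l,i_{l+1})$ for some agents $i_0,\dots,i_r$. Adding a step from $i_r$ to $i_0$ gives a cyclic sequence with $r+1$ steps, so the sum is at most $(r+1)\Delta$. Thus $s_i(r)\le r(q+\Delta)+\Delta$.
\end{proof}

At time $T\ge\Delta$, every agent outputs $\hat x_i(T)=y(r(T))$. For the lower bound we will need a nearly extremal cyclic sequence with few agents.

\begin{lemma}\label{lem:cycle}
For every integer $M\ge2$ there are distinct agents $i_0,\dots,i_{m-1}$, with $2\le m\le M$, such that the numbers
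\[
t_l=\sum_{j<l}\delta(i_j,i_{j+1})\qquad(\text{indices modulo }m)
\]
satisfy $t_l\ge l\,(1-1/M)\Delta$ for all $l\ge0$.
\end{lemma}
\begin{proof}
Take an extremal cyclic sequence of distinct agents. It has at least two agents because $\Delta>0$. If it has more than $M$, some $M-1$ consecutive steps have total length at least $(M-1)\Delta$, and we keep only their $M$ agents. In either case we obtain a cyclic sequence of mean $\Delta'\ge(1-1/M)\Delta$. The sequence $t_l-l\Delta'$ is periodic. Renumbering the agents to start where it is smallest makes it nonnegative.
\end{proof}

\section{Convergence of Algorithm}\label{sec:conv}
\subsection{Preliminary Results}
We first record how a bracket controls the error, and then analyze one epoch.

\begin{lemma}\label{lem:bracket}
The interval $[-R,R]$ is a bracket. Every bracket $I$ contains a minimizer, and every $x\in I$ satisfies
\[
F(x)-F^*\le|g(x)|\,|I|\le A(I).
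\]
\end{lemma}
\begin{proof}
We have $g(x)\in\partial F(x)$, so $g(x)(x-x^*)\ge F(x)-F^*\ge0$ for every minimizer $x^*$. Assumption \ref{as:min} now gives the first claim. If $[a,b]$ is a bracket, then $F\ge F(a)$ to the left of $a$ and $F\ge F(b)$ to the right of $b$. Hence we may take $x^*\in[a,b]$, which gives the first inequality. The second follows from $|g(x)|\le g(b)-g(a)$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Let $I$ be the bracket chosen in the selection step. Every interval of the new list has length at most $|I|/k$ and area at most $2A(I)/k^2$, and one of them is a bracket. The estimate $u+h$ is within $|I|/k$ of a minimizer, and $F(u+h)-F^*\le A(I)/k^2$.
\end{lemma}
\begin{proof}
The levels of agent $i$ are spaced $(g_i(b)-g_i(a))/k$ apart. Summing over the agents, we obtain
\begin{align}\label{eq:quant}
\underline g(x)\le g(x)\le\underline g(x)+W/k
\end{align}
at every fine point. Together with $g(a')\le0\le g(b')$, this gives $g(u)\le0\le g(v)$. Thus $[u,v]$ is a bracket of length at most $|I|/k$, and one of its parts is a bracket too.

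At a fine point strictly between $u$ and $v$, we have $-W/k<\underline g(x)<0$. By \eqref{eq:quant}, $|g(x)|\le W/k$ there. The middle interval $[u+h,v-h]$, if present, therefore has area at most $(|I|/k)(2W/k)$. The other intervals have length $h$, and so have area at most $hW=A(I)/k^2$.

Finally, apply Lemma \ref{lem:bracket} to $[u,v]$ at $x=u+h$. If $u+h<v$, the error is at most $(W/k)(|I|/k)$. If $u+h=v$, it is at most $Wh$. Both bounds equal $A(I)/k^2$.
\end{proof}

\subsection{Optimality Convergence}
Let $A_0=A([-R,R])$. This number is finite for all real-valued convex functions. It is at most $4nLR$ when the subgradients are bounded by $L$.

\begin{theorem}\label{th:upper}
Let $k\ge2$, let $q$ and $r(T)$ be given by \eqref{eq:q} and \eqref{eq:rT}, and let $T\ge\Delta$. All agents output the same point $\hat x(T)$. It lies within $2Rk^{-r(T)}$ of a minimizer, and
\begin{align}\label{eq:upper}
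F(\hat x(T))-F^*\le A_0\,(2/k^2)^{r(T)}.
\end{align}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:epoch} and induction, the intervals listed after $r$ epochs have length at most $2Rk^{-r}$ and area at most $A_0(2/k^2)^r$. The last part of that lemma gives both bounds for $y(r)$ when $r\ge1$. Lemma \ref{lem:bracket} gives them for $r=0$. By Lemma \ref{lem:time}, every agent knows $y(r(T))$ at time $T$.
\end{proof}

Since the outputs coincide, the consensus violation studied in \cite{MO} is zero, and \eqref{eq:upper} also bounds $\sum_if_i(\hat x_i(T))-F^*$.

\subsection{Anonymous Agents and Short Messages}
We now adopt the information pattern of \cite{MO}. The agents have no identifiers and run the same deterministic program. Each broadcasts one message per iteration and receives the multiset of messages of its in-neighbors. Agent $i$ knows its out-degree $d_i$, the diameter $D$ and the largest out-degree $d^*$. The last two numbers enter \cite{MO} through the initial weights. We use the following result of that paper.

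\begin{proposition}[\cite{MO}, Lemmas 1--3 and Remark 1]\label{pro:avg}
Let $w_i(0)=\frac12(d^*)^{-(2D+1)}$, and let
\begin{align*}
z_i(t+1)&=(1-d_iw_i(t))z_i(t)+\sum_{j:(j,i)\in E}w_j(t)z_j(t),\\
w_i(t+1)&=\frac12w_i(t)+\frac1{2d_i}\sum_{j:(j,i)\in E}w_j(t).
\end{align*}
Then $\sum_iz_i(t)$ is constant, and every $z_i(t)$ converges to $\frac1n\sum_jz_j(0)$.
\end{proposition}

This iteration may be slow. We call it only a bounded number of times, so its speed does not affect the exponent.

\begin{theorem}\label{th:anon}
Anonymous agents that broadcast at most three scalars per iteration can produce a common estimate $\hat x(T)$ with
\[
F(\hat x(T))-F^*\le A_0\,(2D)^{-(T-T_0)/(8D)}
\]
for all $T$, where $T_0$ depends only on $G$.
\end{theorem}
\begin{proof}
We treat agents that have behaved identically as one weighted agent, and check the result from time to time.

\emph{Classes.} The minimum or maximum of numbers held by any subset of agents reaches everyone in $D$ iterations, by forwarding the best value heard. Suppose that each agent holds a tuple of a common length. Repeated minimization lets the agents list the distinct tuples in lexicographic order, and so number the classes of equal tuples. The time needed is bounded in terms of $G$ and the length.

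The agents start from the classes of $(g_i(-R),g_i(R))$. They repeatedly split each class according to the set of classes found among its members' in-neighbors, until no class splits. The last listing reveals the quotient graph, which has an edge $c\to c'$ when the members of $c'$ have in-neighbors in $c$. Paths of $G$ project to this graph, so it is strongly connected and has diameter at most $D$.

Next, the agents compute the fraction $\pi_c$ of agents in each class $c$. They apply Proposition \ref{pro:avg} to the indicator of $c$, pausing periodically to compute $\min_iz_i$ and $\max_iz_i$. These two numbers enclose $\pi_c$. Let $N=(d^*+1)^D\ge n$. Once the two numbers differ by less than $1/N^2$, they enclose only one fraction with denominator at most $N$, and this identifies $\pi_c$. There are finitely many subsets of $V$, so the time is again bounded in terms of $G$.

\emph{Epochs.} The agents fix shortest-path trees into and out of the first class of the quotient graph. In an epoch, each agent divides its current interval into $2D$ equal cells, and queries the interior grid points in iterations $t=0,\dots,2D-2$.

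A member of a class $c$ at depth $b$ of the in-tree broadcasts its partial sum for point $t$ in iteration $t+D-b$. This sum is $\pi_c$ times its own subgradient, plus one partial sum from each child class. The totals then travel down the out-tree. If a class supplies several values, the receiver takes the smallest. A message thus consists of a class number, a partial sum and a total, and $4D$ iterations suffice for the epoch. Each agent keeps the cell that ends at the first interior point with a nonnegative total, or the last cell if there is none.

\emph{Checks.} Suppose there are $m$ classes. A block consists of $2m$ epochs followed by a check. Each agent holds two endpoints and its subgradients at them. In $8mD$ iterations, the agents compute the minimum and maximum of these four numbers over each class. The check succeeds if all intervals coincide, the endpoint subgradients are constant on each class, and their $\pi$-weighted sums show that the interval is a bracket. A success therefore certifies a true bracket.

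Suppose that the members of each class obtained identical sequences of subgradients during the block. By induction on time, they also sent identical messages, all agents used the same grids, and every total equaled $g(x)/n$. The check then succeeds. Consequently, after a failure, splitting the classes according to these sequences increases their number. In that case the agents make this split, recompute the quotient graph and the fractions as above, and return to the last certified bracket. There are at most $n-1$ failures.

\emph{Rate.} The output is the left endpoint of the last certified bracket, initially $[-R,R]$. The set-up, the failed blocks, the repairs and one unfinished block take at most $T_0$ iterations, for some $T_0$ depending only on $G$. A successful block takes $16mD$ iterations and divides the length by $(2D)^{2m}$. The certified brackets are nested, so their areas shrink at least as fast. Lemma \ref{lem:bracket} completes the proof.
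\end{proof}

\begin{remark}\label{rem:R}
\textup{If $R$ is unknown, the agents test $R=1,2,4,\dots$ until $[-R,R]$ is a bracket. This takes $O(\ln(2+|x^*|))$ exact summations, where $x^*$ is any minimizer. Anonymous agents perform them by listing the values and computing their fractions.}
\end{remark}

\subsection{Higher Dimensions}
For general $p$ we keep the exchange step of Section \ref{sec:alg}, replace intervals by ellipsoids, and use function values. We need three standard facts.

\begin{proposition}[\cite{Mo,Bu,Jo}]\label{pro:facts}
\begin{enumerate}
\item For convex $f:\R^p\to\R$, the envelope $\mathcal M_f(z)=\min_y\{f(y)+\frac12\|y-z\|^2\}$ is convex and has a $1$-Lipschitz gradient.
\item A step of the center of gravity method queries a convex function at the centroid $c$ of a convex body, obtains a subgradient $w$, and discards the points $y$ with $\langle w,y-c\rangle\ge0$. At most a fraction $1-1/e$ of the volume remains, and no discarded point has a smaller value than $c$.
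\item Every convex body $K\subset\R^p$ satisfies $c+J\subset K\subset c+pJ$ for some point $c$ and some ellipsoid $J$ centered at the origin.
\end{enumerate}
\end{proposition}

The next lemma is the local step. It is a version of Dudley's approximation that allows arbitrarily steep functions. Its error is proportional to a scale $\sigma$ of the agent's own function, which prevents a loss of a factor $n$ when the errors are added.

\begin{lemma}\label{lem:local}
Let $f\ge0$ be convex, with $f(0)=0$ and $f\le\sigma$ on $p^{-1/2}\B$ for a known $\sigma\ge1/n$. Let $0<\eta\le1/2$. With $C_p\eta^{-p/2}\ln^2(n/\eta)$ queries one can find a convex function $\ell$ with $0\le\ell\le f$ such that, for all $x\in2p\B$,
\begin{align}\label{eq:local}
\ell(x)\ge\min\{f((1-\eta)x),\,4p\}-2\eta\sigma.
\end{align}
\end{lemma}
\begin{proof}
Put $\xi=\eta/(2\sqrt p)$. Consider the scales $s=\sigma,2\sigma,4\sigma,\dots,\bar s$, where $\bar s$ is the first with $\xi\bar s\ge4p$. There are at most $C_p\ln(n/\eta)$ of them. Let $Z$ be a $\sqrt{\xi/2}$-net of $(2p+1)\B$, contained in that ball, with at most $C_p\eta^{-p/2}$ points.

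For every scale $s$ and every $z\in Z$, run $C_p\ln(1/\eta)$ steps of the center of gravity method on $f/s+\frac12\|\cdot-z\|^2$, starting from $(4p+2)\B$. Let $\ell$ be the maximum of zero and all tangent planes of $f$ obtained. The number of queries is as claimed.

Fix $s$ and put $\phi=\mathcal M_{f/s}-\mathcal M_{\ell/s}\ge0$. We first show that $\phi(z)\le\xi/4$ for $z\in Z$. Every answer for $f$ is also a valid answer for $\ell$. Hence the run for $(s,z)$ is also a run on $H=\ell/s+\frac12\|\cdot-z\|^2$. The minimizer $y^*$ of $H$ satisfies $\|y^*\|\le2\|z\|$, because $H(y^*)\le H(0)$. On $p^{-1/2}\B$ we have $0\le H\le\beta$, where $\beta=1+2(p+1)^2$.

With $\lambda=\xi/(4\beta)$, convexity gives $H\le H(y^*)+\xi/4$ on the ball $(1-\lambda)y^*+\lambda p^{-1/2}\B$, which lies in the starting body. By comparison of volumes, the run discards a point of this ball if $C_p$ is large enough. Some query point $c$ therefore has $H(c)\le H(y^*)+\xi/4$. Since $f(c)=\ell(c)$, we get $\mathcal M_{f/s}(z)\le H(c)$, and so $\phi(z)\le\xi/4$.

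Part 1 of Proposition \ref{pro:facts} gives
\[
\phi(z+v)+\phi(z-v)\le2\phi(z)+\|v\|^2.
\]
As $\phi\ge0$ everywhere, it follows that $\phi\le\xi$ on $(2p+1)\B$.

Now let $x\in2p\B$, and let $P\le f$ be an affine function whose slope $w$ has norm at most $s$. For $z=x+w/s$,
\begin{align*}
\frac{P(x)}s+\frac{\|w\|^2}{2s^2}&=\mathcal M_{P/s}(z)\le\mathcal M_{\ell/s}(z)+\xi\\
&\le\frac{\ell(x)}s+\frac{\|w\|^2}{2s^2}+\xi.
\end{align*}
That is,
\begin{align}\label{eq:minor}
\ell(x)\ge P(x)-\xi s.
\end{align}

Finally, let $P$ be a tangent plane of $f$ at $x'=(1-\eta)x$, with slope $w$ of any size. From $P(0)\le0$ we get $\langle w,x\rangle\ge\langle w,x'\rangle\ge0$. From $P\le\sigma$ on $p^{-1/2}\B$ we get $\langle w,x'\rangle\ge p^{-1/2}\|w\|-\sigma$. Therefore
\[
P(x)=f(x')+\eta\langle w,x\rangle\ge f(x')+2\xi\|w\|-\eta\sigma.
\]
If $\|w\|\le\bar s$, take the smallest scale $s\ge\|w\|$. Then $s\le2\|w\|+\sigma$, and \eqref{eq:minor} gives $\ell(x)\ge f(x')-2\eta\sigma$. If $\|w\|>\bar s$, apply \eqref{eq:minor} at scale $\bar s$ to $(\bar s/\|w\|)P$, which lies below $f$ because $f\ge0$. This gives $\ell(x)\ge\xi\bar s-\eta\sigma\ge4p-\eta\sigma$.
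\end{proof}

\begin{theorem}\label{th:dim}
Suppose that $F-F^*\le\epsilon_0$ on $R\B$ for a known $\epsilon_0>0$, and let $0<\theta\le1/2$. There is a deterministic algorithm whose common output satisfies
\[
F(\hat x(T))-F^*\le\epsilon_0\,\theta^{r(T)}\qquad(T\ge\Delta),
\]
where $r(T)$ is given by \eqref{eq:rT} with $q\le C_p\theta^{-p/2}\ln^2(n/\theta)$.
\end{theorem}
\begin{proof}
The agents maintain an ellipsoid $\mathcal E$ and a number $\epsilon$ with two properties. First, $F-F^*\le\epsilon$ on $\mathcal E$. Second, the dilation of $\mathcal E$ by $2p$ about its center contains a minimizer $x^*$. Initially $\mathcal E=R\B$ and $\epsilon=\epsilon_0$. The estimate is the center of $\mathcal E$. By Lemma \ref{lem:time}, it suffices to replace $\epsilon$ by $\theta\epsilon$ in one epoch.

After an affine change of variable and a rescaling of the functions, we may assume $\mathcal E=\B$ and $\epsilon=1$. Then $\|g(0)\|\le1$. Agent $i$ forms
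\begin{align*}
\tilde f_i(x)&=f_i(x)-f_i(0)-\langle g_i(0),x\rangle\ge0,\\
\sigma_i&=\frac1n+\sum_{j=1}^p\big(\tilde f_i(\mathbf e_j)+\tilde f_i(-\mathbf e_j)\big).
\end{align*}
The convex hull of the points $\pm\mathbf e_j$ contains $p^{-1/2}\B$, so $\tilde f_i\le\sigma_i$ on that ball. Moreover,
\[
\sum_i\sigma_i=1+\sum_j\big(F(\mathbf e_j)+F(-\mathbf e_j)-2F(0)\big)\le3p.
\]

Each agent applies Lemma \ref{lem:local} to $\tilde f_i$ with $\eta=\theta/(32p^2)$, and reports $f_i(0)$, $g_i(0)$ and the resulting function $\ell_i$. All agents then know the convex function
\[
\Lambda(x)=F(0)+\langle g(0),x\rangle+\sum_i\ell_i(x)\le F(x).
\]
Let $x\in2p\B$ and $x'=(1-\eta)x$. Summing \eqref{eq:local} gives $\sum_i\ell_i(x)\ge\min\{\sum_i\tilde f_i(x'),4p\}-6p\eta$. Since $|\langle g(0),x\rangle|\le2p$ and $8p\eta\le\theta/4$, we obtain
\begin{align}\label{eq:model}
\Lambda(x)\ge\min\{F(x'),\,F^*+2\}-\theta/4.
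\end{align}
In particular, $\mu=\min_{2p\B}\Lambda$ lies in $[F^*-\theta/4,F^*]$. Define
\[
K=\{x\in2p\B:\Lambda(x)\le\mu+\theta/2\}.
\]
By \eqref{eq:model}, $F((1-\eta)x)\le F^*+\theta$ for $x\in K$. Also, $K$ contains every point of $2p\B$ at which $F\le F^*+\theta/4$. It therefore contains $x^*$ and the ball $(1-\frac\theta4)x^*+\frac\theta4\B$.

By a common rule, the agents choose $c$ and $J$ as in part 3 of Proposition \ref{pro:facts}. The symmetric set $pJ$ contains a ball of radius $\theta/4$, so $J\supset\frac\theta{4p}\B$. The new ellipsoid is $c+J/2$. Its dilation by $2p$ contains $K$, and hence $x^*$. For $y\in c+J/2$,
\[
\Big\|\frac y{1-\eta}-y\Big\|\le4p\eta=\frac\theta{8p}.
\]
Thus $y/(1-\eta)\in c+J\subset K$, and $F(y)\le F^*+\theta$.
\end{proof}

\section{Optimality of the Rate}\label{sec:lower}
\subsection{A Family of Hard Problems}
We hide a sequence of nested perturbations in the functions of the agents of Lemma \ref{lem:cycle}. Each perturbation moves the minimizer to a small ball, and the next perturbation lies in that ball at the next agent. That agent cannot try all possible balls before the location reaches it through the network.

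By scaling, we take $L=R=1$. Fix $M\ge2$, let $m$, $i_l$ and $t_l$ be as in Lemma \ref{lem:cycle}, and put $S=\{i_0,\dots,i_{m-1}\}$. Let $\psi$ be a smooth radial function that equals $1$ on $\frac12\B$ and $0$ outside $\frac34\B$, with the same profile in every dimension. There is an absolute constant $c_0\in(0,1/4]$ such that the Hessian of $x\mapsto\psi(x)\langle v,x\rangle$ has norm at most $1/2$ whenever $\|v\|\le c_0$. Put
\[
\rho=\frac{c_0}{2m\,(4mD)^{1/p}}.
\]
Let $\Omega$ be a maximal subset of $c_0\B$ whose points are at least $2m\rho$ apart. The balls of radius $2m\rho$ about its points cover $c_0\B$, so $\Omega$ has at least $4mD$ points.

Given $v_0,v_1,\dots\in\Omega$, set $z_0=0$ and $z_{l+1}=z_l+\rho^lv_l/m$. Let $B_l$ be the open ball of radius $\rho^l$ about $z_l$, and define
\[
b_l(x)=-\rho^l\,\psi\big(\rho^{-l}(x-z_l)\big)\,\langle v_l,x-z_l\rangle.
\]
Let $Q(x)=\frac12\|x\|^2$ on $\B$ and $Q(x)=\|x\|-\frac12$ elsewhere. The problem $\mathcal P_l=\mathcal P_l(v_0,\dots,v_{l-1})$ has $f_i=0$ for $i\notin S$, and
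\[
f_i=Q+\sum_{j<l:\ i_j=i}b_j\qquad\text{for }i\in S.
\]

\begin{lemma}\label{lem:hard}
For fixed $v_0,\dots,v_{l-1}$, the balls $B_{l+1}$ given by different $v_l\in\Omega$ are disjoint subsets of $B_l$. In $\mathcal P_l$, every $f_i$ is convex and differentiable, with gradients of norm at most $1$. The minimizer is $z_l$, which has norm less than $1$, and $F-F^*\ge\rho^{2l}$ outside $B_l$.
\end{lemma}
\begin{proof}
The possible centers $z_{l+1}$ are at least $2\rho^{l+1}$ apart, which gives disjointness. Since $c_0/m+\rho<1/2$, the ball $B_{l+1}$ lies in the ball of radius $\rho^l/2$ about $z_l$. The function $b_l$ is affine there and vanishes outside $B_l$.

Hence, at any point, at most one $b_j$ has a nonzero Hessian. For $i\in S$, the Hessian of $f_i$ on $B_0$ therefore has eigenvalues in $[1/2,3/2]$. Outside $\frac34\B$ we have $f_i=Q$. Thus $f_i$ is locally convex everywhere, and so it is convex. Its tangent planes lie below $\|x\|$ for large $x$, so their slopes have norm at most $1$.

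On $B_l$, all $b_j$ with $j<l$ are affine, and
\[
\nabla F(x)=mx-\sum_{j<l}\rho^jv_j=m(x-z_l).
\]
So $z_l$ is the minimizer, and $F-F^*=\frac m2\rho^{2l}$ on the boundary of $B_l$. Convexity and $m\ge2$ give the last claim.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{th:lower}
For every strongly connected graph, every $p\ge1$, every integer $M\ge2$ and every $T\ge1$,
\[
\Err_p(T)\ge LR\,\big(CM^4D^{2/p}\big)^{-2-\frac{T}{(1-1/M)\Delta}}.
\]
\end{theorem}
\begin{proof}
Fix the random seed, so that the algorithm is deterministic. Put $t_{-1}=0$. Call $(v_0,\dots,v_{l-1})$ \emph{good} if the run on $\mathcal P_l$ has two properties:
\begin{enumerate}
\item[(a)] agent $i_l$ makes no query in $B_l$ before time $t_l$;
\item[(b)] no agent of $S$ makes a query in $B_l$ before time $t_{l-1}$.
\end{enumerate}
The empty sequence is good because $t_0=0$.

Take a good sequence and any $v_l\in\Omega$. We claim that the query of agent $j$ at time $t$, and its answer, are the same on $\mathcal P_l$ and $\mathcal P_{l+1}$ whenever
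\begin{align}\label{eq:cone}
t<t_l+\delta(i_l,j).
\end{align}
We use induction on $t$. By \eqref{eq:causal} and the triangle inequality, every answer on which this query can depend also satisfies \eqref{eq:cone}. So the query is the same. The two problems differ only in $f_{i_l}$, on a compact subset of $B_l$. If $j\ne i_l$, the answer is therefore the same. If $j=i_l$, then $t<t_l$, and the answer is the same by (a). This proves the claim.

Whether $(v_0,\dots,v_l)$ is good is decided by the queries of $i_{l+1}$ before time $t_{l+1}=t_l+\delta(i_l,i_{l+1})$, and by the queries of $S$ before time $t_l$. They all satisfy \eqref{eq:cone}, so they do not depend on $v_l$. By (b), those that lie in $B_l$ are made at times in $[t_{l-1},t_{l+1})$. There are thus at most $2mD$ of them. Each lies in at most one of the disjoint candidates for $B_{l+1}$, and there are at least $4mD$ candidates. Hence at least half of the choices of $v_l$ give a good sequence.

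Now let $l=\lceil T/((1-1/M)\Delta)\rceil$, so that $t_l\ge T$. Draw $v_0,\dots,v_l$ independently and uniformly from $\Omega$, and run the algorithm on $\mathcal P_{l+1}$. With probability at least $2^{-l}$, the sequence $(v_0,\dots,v_{l-1})$ is good. In that case, no answer before time $T$ depends on $v_l$, by the claim. The output of any fixed agent then lies outside $B_{l+1}$ with probability at least $1/2$.

By Lemma \ref{lem:hard}, the expected error is at least $(\rho^2/2)^{l+1}$. This remains true after averaging over the seed, and so it holds for some fixed problem. It remains to note that $2/\rho^2\le128c_0^{-2}M^4D^{2/p}$.
\end{proof}

\begin{remark}
\textup{The proof is unchanged if queries also return all existing higher derivatives. On the unit ball, the nonzero functions of the hard problems are smooth and have condition number at most $3$.}
\end{remark}

\subsection{Convergence Rate: Choice of Parameters}
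We now choose the parameters so that the local step takes a small fraction of each epoch. The upper and lower bounds then have the same leading term.

\begin{theorem}\label{th:main}
Let $G$ be any strongly connected directed graph on $n\ge2$ agents, and let $\gamma_p$ be any limit point of $-\frac1T\ln\Err_p(T)$ as $T\to\infty$. For the scalar problem,
\begin{align}\label{eq:main1}
|\Delta\gamma_1-2\ln\Delta|\le C\ln\ln(16\Delta).
\end{align}
For every dimension $p$,
\begin{align}\label{eq:mainp}
-C_p\ln\ln(16n)\le\Delta\gamma_p-\tfrac2p\ln\Delta\le C\ln\ln(16\Delta).
\end{align}
\end{theorem}
\begin{proof}
Write $\kappa=\ln(16\Delta)$, and note that $\ln\kappa>1$. Theorem \ref{th:lower} with $M=\lceil\kappa\rceil$ and $D\le2\Delta$ gives
\begin{align*}
\Delta\gamma_p&\le\big(1+\tfrac2M\big)\big(\tfrac2p\ln(2\Delta)+4\ln M+C\big)\\
&\le\tfrac2p\ln\Delta+C\ln\kappa.
\end{align*}

For $p=1$, apply Theorem \ref{th:upper} with $k=2+\lfloor\Delta/\kappa^2\rfloor$. Then $q\le C\Delta/\kappa$ and $\ln k\le\kappa$, so
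\[
\Delta\gamma_1\ge\frac{\ln(k^2/2)}{1+q/\Delta}\ge2\ln k-C\ge2\ln\Delta-C\ln\kappa.
\]
This proves \eqref{eq:main1}.

For general $p$, put $\nu=\ln(16n)$ and define $\theta$ by $\theta^{-p/2}=\Delta/\nu^3$. If $\theta>1/2$, the left inequality in \eqref{eq:mainp} follows from $\gamma_p\ge0$. Otherwise, apply Theorem \ref{th:dim} with $\epsilon_0=2nLR$. Since $\Delta<n$, we have $\ln(n/\theta)\le3\nu$ and $q\le C_p\Delta/\nu$. Therefore
\[
\Delta\gamma_p\ge\frac{\ln(1/\theta)}{1+q/\Delta}\ge\tfrac2p\ln\Delta-\tfrac6p\ln\nu-C_p,
\]
which proves \eqref{eq:mainp}.
\end{proof}

In particular, $\gamma_1\le C\ln(2D)/D$ on every graph. The exponent of Theorem \ref{th:anon} is thus optimal up to an absolute factor, even among algorithms with identifiers, randomness and unlimited messages.

\section{Examples}\label{sec:ex}
We compare three graphs on $\{1,\dots,n\}$, all of diameter $n-1$, for the scalar problem. The undirected path has $\Delta=n-1$. So does the directed ring, as one sees by listing its agents against the direction of the edges. On both graphs the optimal exponent is $(2+o(1))\ln n/n$.

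The third graph has the edges $(i,i+1)$ and all edges $(j,i)$ with $j>i$. In a cyclic sequence of distinct agents, each maximal increasing run has total length at most $n-1$ and is followed by a decreasing step. Every decreasing step has length $1$. Hence $\Delta\le n/2$, and the pair $1,n$ gives equality. The optimal exponent is $(4+o(1))\ln n/n$. The diameter alone therefore does not determine the leading constant.

For comparison, bisection with one network-wide sum every $D$ iterations has exponent $(1+o(1))\ln2/n$ on these graphs. Delayed search with delay $D$ has exponent $(1+o(1))\ln n/n$.

\section{Conclusion}\label{sec:concl}
The scalar problem of \cite{MO} can be solved at a geometric rate, and the optimal exponent on every strongly connected graph is $(2+o(1))\ln\Delta/\Delta$. The denominator comes from letting each agent start as soon as its information arrives. The factor $2$ comes from letting each agent adapt its queries to its own function. Three questions remain open: the size of the $\ln\ln\Delta$ term, whether the dependence on $n$ in \eqref{eq:mainp} is needed for $p\ge2$, and the best leading constant for short messages.

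\end{document}
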